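\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\T{{\mathbb T}}
\def\<{\langle}
\def\>{\rangle}
\def\la{\lambda}
\DeclareMathOperator{\spn}{span}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Restarted Chebyshev Greedy Algorithm: Lebesgue inequalities without extra terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add a restart rule to the Chebyshev Greedy Algorithm. For smooth convex functions with quadratic growth and $\ell_1$ incoherent dictionaries, the new algorithm builds $m$-term approximate minimizers comparable to the best ones with the same number $m$ of terms. The Lebesgue constant has the optimal order. In particular, for every $f\in L_p$, $2\le p<\infty$, and every $m$, its first $m$ iterations give an $m$-term trigonometric polynomial whose error is at most $48\sqrt p$ times the error of best $m$-term approximation. We also prove that for $p>2$ no algorithm that keeps all previously selected frequencies can satisfy such an inequality.
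\end{abstract}

\section{Introduction}

Our subject is the construction of $m$-term approximate solutions of the problem
$$
\inf_{x\in X}E(x)
$$
that are as good as the best $m$-term ones, up to a constant factor. Here $X$ is a real Banach space and $E$ is a Fr\'echet differentiable convex function with a point of minimum $f_0$. The question comes from Temlyakov's paper \cite{T1}, whose setting we follow.

A dictionary is a system $\D=\{g_i\}_{i=1}^\infty\subset X$ with $\|g_i\|\le1$. Density of its span will play no role. Let $\Sigma_m$ be the set of linear combinations of at most $m$ elements of $\D$, and write
$$
\sigma_m(f_0):=\inf_{f\in\Sigma_m}\|f_0-f\|,\qquad
\Delta(x):=E(x)-E(f_0),\qquad \Delta_m:=\inf_{f\in\Sigma_m}\Delta(f).
$$
Put $D:=\{x:E(x)\le E(0)\}$ and
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}\big(E(x+uy)+E(x-uy)-2E(x)\big).
$$
We do not require $D$ to be bounded.

For a finite set $\Gamma\subset\N$ let $H(\Gamma)$ be a point of minimum of $E$ on $\spn\{g_i\}_{i\in\Gamma}$, with $H(\emptyset):=0$. Assumption {\bf E2} below guarantees its existence for all the sets that we use. Fix a weakness parameter $t\in(0,1]$.

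\medskip
{\bf Greedy step.} Given $\Gamma$, take any index $i$ such that
$$
|\<E'(H(\Gamma)),g_i\>|\ge t\sup_{g\in\D}|\<E'(H(\Gamma)),g\>|
$$
(for $t=1$ we assume that there is one) and set $\Gamma^+:=\Gamma\cup\{i\}$.
\medskip

Repeating this step from $\Gamma=\emptyset$, one obtains the Weak Chebyshev Greedy Algorithm WCGA(co) of \cite{T2}. If $i$ is chosen instead to minimize $\inf_cE(H(\Gamma)+cg_i)$, one obtains the EGCA(co) of \cite{T1}, \cite{SSZ}. Our upper bounds hold for this second kind of step as well, with $t=1$.

The aim formulated in \cite{T1} is an algorithm whose $m$-term approximant $G_m$ has error $\Delta(G_m)$ comparable to $\rho(E,\sigma_m(f_0))$. The following three assumptions are taken from there, except that \cite{T1} treats only $q=2$.

\medskip
{\bf E1. Smoothness.} For some $1<q\le2$ we have $\rho(E,u)\le\gamma u^q$, $u\ge0$.

{\bf E2. Growth at the minimum.} $\Delta(f)\ge\beta\|f-f_0\|^q$ for all $f\in\Sigma_S$.

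{\bf A. $\ell_1$ incoherence.} If $\{c_i\}$ has at most $S$ nonzero entries and $|A|\le M$, then
$$
\sum_{i\in A}|c_i|\le V|A|^r\Big\|\sum_ic_ig_i\Big\|.
$$

We take $1-1/q\le r\le1$, since {\bf A} remains true when $r$ is increased, and denote
$$
\kappa:=\gamma V^q/\beta,\qquad \nu:=rq-q+1\ge0 .
$$
The basic case is $q=2$, $r=1/2$, where $\nu=0$. The main theorem of \cite{T1}, which needs {\bf A} only in a form attached to the element $f$, gives the following.

\begin{Theorem}[\cite{T1}]\label{Told}
Assume {\bf E1}, {\bf E2} and {\bf A} with $q=2$. Let $f\in\Sigma_K$, $K\le M$, and $\|f_0-f\|\le\epsilon$. For $K+m\le S$ the $m$th approximant $G_m$ of the WCGA(co) satisfies
$$
\Delta(G_m)\le\max\left(\Delta(0)\exp\Big(-\frac{t^2m}{64\kappa K^{2r}}\Big),\,\frac{8\gamma^2}{\beta}\epsilon^2\right)+2\gamma\epsilon^2 .
$$
\end{Theorem}

Thus about $\kappa K^{2r}\ln(1/\epsilon)$ terms are spent in order to compete with $K$ terms. Related bounds are in \cite{SSZ} and \cite{Z}. For restricted strongly convex functions on $\R^n$, Axiotis and Sviridenko \cite{AS} reduced the number of terms to a multiple of $K$ times the restricted condition number. They also obtained a bound with no extra terms when that condition number is less than $2$. Rounding of convex relaxations in the special case of ridge regression is studied in \cite{YL}. If the norm of a sparse element is equivalent to the $\ell_2$ norm of its coefficients, extra terms can simply be truncated. Assumption {\bf A} is a one-sided estimate, and under it truncation may increase the error by a power of $K$.

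The trigonometric system in $L_p$, $2<p<\infty$, with $E(x)=\|f_0-x\|_p^2$, shows the difficulty. Keeping the $m$ largest Fourier coefficients gives the error $Cm^{1/2-1/p}\sigma_m(f_0)_p$. This factor is sharp \cite{T4}, and it remains so if the coefficients are then optimized (see \cite{BBGHO}, Example 4.3). The Chebyshev Greedy Algorithm reaches the error $C\sigma_m(f_0)_p$ with $C(t,p)m\ln(m+1)$ terms \cite{T3}; see \cite{DGHKT} for further results of this type. Even a bound with $Cm$ terms would leave a large gap: if $\sigma_m=e^{-m}$, it guarantees only the error $\sigma_m^{1/C}$ for an $m$-term approximant. We refer to \cite{AAT}, Section 13, for a discussion of these different kinds of Lebesgue inequalities.

We remove the extra terms altogether. Our algorithm makes greedy steps and, from time to time, exchanges everything they have selected for the largest entries of a given sequence $y=\{y_i\}$, $y_i\to0$, which we call the {\it guide}. Choose distinct indices $i_1,i_2,\dots$ so that, with $\Lambda_0:=\emptyset$ and $\Lambda_k:=\Lambda_k(y):=\{i_1,\dots,i_k\}$,
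$$
y_k^*:=|y_{i_k}|=\max_{i\notin\Lambda_{k-1}}|y_i|.
$$

{\bf Restarted Chebyshev Greedy Algorithm (RCGA(co)).} Let a guide $y$ and a level $\bar E\ge E(f_0)$ be given. Put $\mu:=2\gamma(24/t)^q$, $\Gamma_0:=\emptyset$, $G_0:=0$, and regard $0$ as a restart time. At iteration $m\ge1$ let $k<m$ be the latest restart time.

(1) Make a greedy step from $\Gamma_{m-1}$ and set $H_m:=H(\Gamma_{m-1}^+)$.

(2) If
\begin{equation}\label{rule}
E(H_m)-\bar E\le\mu\,(m-k)\,(y^*_{k+1})^q,
\end{equation}
declare $m$ a restart time and set $\Gamma_m:=\Lambda_m$. Otherwise set $\Gamma_m:=\Gamma_{m-1}^+$.

(3) Let $G_m$ be that one of $G_{m-1}$, $H_m$, $H(\Gamma_m)$ at which $E$ is smallest.

\medskip
Clearly $G_m\in\Sigma_m$. An iteration costs one search in the dictionary and at most two finite-dimensional minimizations.

In approximation problems the coefficients of $f_0$ serve as the guide. In optimization problems $f_0$ is unknown, and we compute a guide first.

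\medskip
{\bf Preliminary stage.} Let $N$ be the least positive integer such that
\begin{equation}\label{N}
N^{q-1}\ge3\kappa(16M^r/t)^q .
\end{equation}
Put $\Lambda^0:=\emptyset$. For $l=0,\dots,M$ make $N$ greedy steps from $\Lambda^l$, arriving at a set $\Gamma$. Put $P_{l+1}:=H(\Gamma)$, and let $\Lambda^{l+1}$ be the set $\Lambda_M$ for the coefficient sequence of $P_{l+1}$. Finally, let $P$ be that one of $P_1,\dots,P_{M+1}$ at which $E$ is smallest. Take the coefficients of $P$ as the guide and set $\bar E:=E(P)$.
\medskip

This stage takes $(M+1)N$ greedy steps, whatever the accuracy to be reached. Our main result is as follows.

\begin{Theorem}\label{Tmain}
Assume {\bf E1}, {\bf E2} and {\bf A} with $S\ge2M+N$. After the preliminary stage, every realization of the RCGA(co) satisfies, for all $m=1,\dots,M$,
\begin{equation}\label{main}
E(G_m)-E(f_0)\le C_m\Delta_m\le2C_m\,\rho(E,\sigma_m(f_0)),
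\end{equation}
where $C_m:=2+3(48/t)^q\kappa m^\nu$.
\end{Theorem}

For $r=1-1/q$ the constant does not depend on $m$, and (\ref{main}) is the inequality sought in \cite{T1}, with the same $m$ on both sides.

For orthonormal systems no preliminary stage is needed, and a single run serves all $m$.

\begin{Theorem}\label{Ttrig}
Let $2\le p<\infty$ and let $\{\psi_i\}$ be an orthonormal system on a probability space with $\|\psi_i\|_p\le B$. For $f_0\in L_p$ apply the RCGA(co) to $E(x)=\|f_0-x\|_p^2$ with
$$
g_i=\psi_i/B,\quad y_i=B\int f_0\psi_i,\quad \bar E=0,\quad q=2,\quad\gamma=p-1 .
$$
Then for all $m\ge1$
$$
\|f_0-G_m\|_p\le24Bt^{-1}\sqrt{2p}\;\sigma_m(f_0)_p .
$$
In particular, for the trigonometric system $1,\sqrt2\cos(k,x),\sqrt2\sin(k,x)$ on $\T^d$, in any dimension $d$, and $t=1$, we have
\begin{equation}\label{trig}
\|f_0-G_m\|_p\le48\sqrt p\;\sigma_m(f_0)_p,\qquad m=1,2,\dots .
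\end{equation}
\end{Theorem}

As far as we know, no constructive method was previously known to satisfy (\ref{trig}) for $p>2$ with any constant independent of $m$. We do not know whether the factor $\sqrt p$ is necessary, and the theorem says nothing about $p<2$.

The RCGA(co) may select elements that are absent from the expansion of $f_0$, and it discards elements selected earlier. The next theorem shows that both features are unavoidable.

\begin{Theorem}\label{Tspec}
Let $2<p<\infty$ and let $\D$ be the real trigonometric system, normalized in $L_p(\T)$. There is $c=c(p)>0$ such that for arbitrarily large $m$ some trigonometric polynomial $f_0$ has the following properties.

{\rm(i)} If $g$ is a linear combination of at most $m^{1+c}$ elements of $\D$, each of which occurs in $f_0$, then
$$
\|f_0-g\|_p>m^c\sigma_m(f_0)_p .
$$

{\rm(ii)} Let $\Gamma_1\subset\Gamma_2\subset\dots$ and $|\Gamma_n|\le n$. Suppose that for every $n$ the distance from $f_0$ to $\spn\{g_i\}_{i\in\Gamma_n}$ is at most $\la_n\sigma_n(f_0)_p$, where $\la_n<\infty$. Then $\la_m>m^c$.
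\end{Theorem}

Finally, for $q=2$ both the constant $C_m$ and the required depth $S$ in Theorem \ref{Tmain} have the right order. By a {\it local method} we mean a deterministic procedure that knows the parameters in {\bf E1}, {\bf E2}, {\bf A} and learns about the problem through adaptive queries. A query is a finite set $\Gamma\subset\N$. The answer consists of the restrictions of $E$ to all the subspaces $\spn\{g_j\}_{j\in\Gamma\cup\{i\}}$, $i\in\N$, as functions of the coefficients. On every problem satisfying the assumptions the method must stop after finitely many queries and return the coefficients of some $G\in\Sigma_m$. No bound on the number of queries is imposed. With fixed selection rules, the WCGA(co), the EGCA(co) and the algorithm of Theorem \ref{Tmain} all operate in this way.

\begin{Theorem}\label{Tlow}
Let $q=2$, $1/2\le r\le1$, $V\ge2$, $0<\beta\le\gamma/4$ and $2\le m\le M$. For every local method there is a quadratic problem in a Hilbert space, satisfying {\bf E1}, {\bf E2} and {\bf A}, on which $\Delta(G)>0$ and
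$$
\Delta(G)\ge\frac{\kappa m^{2r-1}}{16}\,\Delta_m .
$$
If $S+1\le\kappa m^{2r}/16$, the problem can be chosen so that $\Delta_m=0<\Delta(G)$.
\end{Theorem}

Several ingredients of the proofs are known. Keeping the large coefficients and approximating the remainder by means of its $\ell_1$ norm is a standard device for function classes \cite{DT}, \cite{DKT}, where the class determines how the $m$ terms are divided between the two parts. For an individual $f_0$ the right division depends on the unknown best approximant. The new point is that rule (\ref{rule}) finds it, for all $m$ at once. Lemma \ref{Lrate} is a version of the rate of convergence estimates of \cite{T2}, \cite{SSZ}, with the set of missing indices used as in \cite{T1}. Alternating growth and pruning, as in the preliminary stage, is familiar from CoSaMP \cite{NT}, and the counting of subset sums in Lemma \ref{Lpre} is a simple relative of a lemma of Goemans (see \cite{R}). Theorem \ref{Tlow} uses a resisting oracle \cite{NY} and a dictionary of the kind considered in \cite{BT}.

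\section{Proofs}

By convexity, $E(x\pm z)\ge E(x)\pm\<E'(x),z\>$. Together with the definition of $\rho$ this gives the known inequality (see \cite{T2})
\begin{equation}\label{sm}
0\le E(x+z)-E(x)-\<E'(x),z\>\le2\rho(E,\|z\|),\qquad x\in D .
\end{equation}
Under {\bf E1} the function $\rho(E,\cdot)$ is finite and convex on $\R$, hence continuous. Since $E'(f_0)=0$, inequality (\ref{sm}) with $x=f_0$ yields
\begin{equation}\label{cmp}
\Delta_m\le2\rho(E,\sigma_m(f_0)).
\end{equation}
We write an element $f\in\Sigma_m$ as $f=\sum_{i\in T}x_ig_i$ with $|T|=m$, allowing zero coefficients, and set $x_i:=0$ for $i\notin T$.

\begin{Lemma}\label{Lrate}
Assume {\bf E1}. Let $\Gamma$ be obtained from a finite set $\Lambda$ by $n\ge1$ greedy steps. Then for any $f=\sum_{i\in T}x_ig_i$
$$
E(H(\Gamma))-E(f)\le2\gamma(2b/t)^qn^{1-q},\qquad b:=\sum_{i\in T\setminus\Lambda}|x_i| .
$$
\end{Lemma}

\begin{proof}
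Let $h_0=H(\Lambda),h_1,\dots,h_n$ be the successive minimizers. They belong to $D$. Put $\varepsilon_j:=E(h_j)-E(f)$. Fix $j\ge1$ and let $s:=\sup_{g\in\D}|\<E'(h_{j-1}),g\>|$. The functional $E'(h_{j-1})$ vanishes at $h_{j-1}$ and at every $g_i$, $i\in\Lambda$. Hence
$$
\varepsilon_{j-1}\le\<E'(h_{j-1}),h_{j-1}-f\>\le bs .
$$
Move from $h_{j-1}$ along the selected element, with the appropriate sign. By (\ref{sm}),
\begin{equation}\label{step}
\varepsilon_j\le\varepsilon_{j-1}-\la ts+2\gamma\la^q,\qquad\la\ge0 .
\end{equation}
A step of the EGCA(co) does at least as well as a move along any element of $\D$, so it satisfies (\ref{step}) with $t=1$.

Take $\la=2b/(t(j+1))$ and multiply by $j(j+1)$. For $j\le n$ we get
\begin{align*}
j(j+1)\varepsilon_j&\le(j-1)j\,\varepsilon_{j-1}+2\gamma(2b/t)^qj(j+1)^{1-q}\\
&\le(j-1)j\,\varepsilon_{j-1}+2\gamma(2b/t)^q(n+1)^{2-q}.
\end{align*}
Summation over $j=1,\dots,n$ gives $\varepsilon_n\le2\gamma(2b/t)^q(n+1)^{1-q}$.
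\end{proof}

The next lemma contains the analysis of the restart rule. It uses neither {\bf E2} nor {\bf A}.

\begin{Lemma}\label{Lkey}
Assume {\bf E1}. Let $f=\sum_{i\in T}x_ig_i$, $|T|=m\ge1$. Suppose that the guide satisfies, with some $\delta\ge0$,
\begin{equation}\label{guide}
\sum_{i\in A}|x_i-y_i|\le\delta|A|^r\qquad\text{for all } A\subset\N,\ |A|\le m .
\end{equation}
Then the RCGA(co) gives
$$
\Delta(G_m)\le\max\big(2\Delta(f),\,\bar E-E(f_0)\big)+\mu\delta^qm^\nu .
$$
\end{Lemma}

\begin{proof}
For $0\le k\le m$ put $a_k:=|T\setminus\Lambda_k|$. This sequence is nonincreasing, and
\begin{equation}\label{count}
|\Lambda_k\setminus T|=a_k-(m-k).
\end{equation}
From now on let $k$ be the largest restart time in $[0,m]$ such that
\begin{equation}\label{good}
a_k\le3(m-k).
\end{equation}
It exists because $0$ satisfies (\ref{good}). If $k=m$, then $\Gamma_m=\Lambda_m=T$, so $E(G_m)\le E(f)$ and we are done.

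Let $k<m$. Put $d:=m-k$ and $n:=\lceil d/2\rceil$, so that $1\le n\le d$. There are two cases.

{\it Case 1. None of $k+1,\dots,k+n$ is a restart time.} Then $H:=H_{k+n}$ is the result of $n$ greedy steps from $\Lambda_k$. We have $a_k\le m$ and $a_k\le3d\le6n$. By (\ref{guide}),
$$
b:=\sum_{i\in T\setminus\Lambda_k}|x_i|\le\delta a_k^r+a_ky^*_{k+1}.
$$
Apply Lemma \ref{Lrate}, the inequality $(u+v)^q\le2^{q-1}(u^q+v^q)$ and the identity $rq=\nu+q-1$:
\begin{align*}
\Delta(H)-\Delta(f)&\le\gamma(4/t)^q\Big(\delta^qa_k^\nu(a_k/n)^{q-1}+(a_k/n)^q\,n\,(y^*_{k+1})^q\Big)\\
&\le\frac\mu2\Big(\delta^qm^\nu+n(y^*_{k+1})^q\Big).
\end{align*}
Since (\ref{rule}) fails at iteration $k+n$,
$$
\mu n(y^*_{k+1})^q<E(H)-\bar E\le\Delta(H).
$$
Therefore $\Delta(G_m)\le\Delta(H)\le2\Delta(f)+\mu\delta^qm^\nu$.

{\it Case 2. The first restart time after $k$ is $k+j$ with $1\le j\le n$.} Then $k+j\le m$, and the maximality of $k$ implies $a_{k+j}\ge3(d-j)+1$. Using (\ref{count}) and $2j\le d+1$, we obtain
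$$
|\Lambda_{k+1}\setminus T|=a_{k+1}-d+1\ge a_{k+j}-d+1\ge2d+2-3j\ge j .
$$
Take $A\subset\Lambda_{k+1}\setminus T$ with $|A|=j$. For $i\in A$ we have $x_i=0$ and $|y_i|\ge y^*_{k+1}$. So (\ref{guide}) gives $jy^*_{k+1}\le\delta j^r$, and
$$
j(y^*_{k+1})^q\le\delta^qj^\nu\le\delta^qm^\nu .
$$
Since (\ref{rule}) holds at iteration $k+j$, we conclude that
$$
E(G_m)\le E(H_{k+j})\le\bar E+\mu\delta^qm^\nu . \qedhere
$$
\end{proof}

\begin{Lemma}\label{Lpre}
Under the assumptions of Theorem \ref{Tmain}, the preliminary stage gives $P\in\Sigma_{M+N}$ with $\Delta(P)\le2\Delta_M$.
\end{Lemma}

\begin{proof}
Each $P_l$ lies in $\Sigma_{M+N}$. Suppose that $\Delta(P)>2\Delta(f)$ for some $f=\sum_{i\in T}x_ig_i$, $|T|=M$. Put $b_l:=\sum_{i\in T\setminus\Lambda^l}|x_i|$. For $l=0,\dots,M$ we have $\Delta(P_{l+1})>2\Delta(f)$, and Lemma \ref{Lrate} gives
\begin{equation}\label{pre1}
\Delta(P_{l+1})+\Delta(f)<3\big(\Delta(P_{l+1})-\Delta(f)\big)\le6\gamma(2b_l/t)^qN^{1-q}.
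\end{equation}
In particular, $b_0,\dots,b_M$ are positive.

Let $y$ be the coefficient sequence of $P_{l+1}$. The sets $T\setminus\Lambda^{l+1}$ and $\Lambda^{l+1}\setminus T$ have equal cardinality, and the numbers $|y_i|$ on the first do not exceed those on the second. Since $f-P_{l+1}$ has at most $2M+N\le S$ terms, {\bf A} implies
$$
b_{l+1}\le\sum_{i\in T\setminus\Lambda^{l+1}}|x_i-y_i|+\sum_{i\in\Lambda^{l+1}\setminus T}|y_i|\le2VM^r\|f-P_{l+1}\| .
$$
By {\bf E2},
\begin{equation}\label{pre2}
\|h-h'\|^q\le2^{q-1}\beta^{-1}\big(\Delta(h)+\Delta(h')\big),\qquad h,h'\in\Sigma_S .
\end{equation}
Combining these two inequalities with (\ref{pre1}) and (\ref{N}), we find
$$
b_{l+1}^q\le3\kappa(8M^r/t)^qN^{1-q}\,b_l^q\le(b_l/2)^q .
$$

Thus $b_0,\dots,b_M$ are positive subset sums of $M$ nonnegative numbers, each at most half of the preceding one. We show that this is impossible. Let $z_1\le\dots\le z_M$ be the numbers $|x_i|$, $i\in T$, and put $s_0:=0$, $s_k:=z_1+\dots+z_k$. A subset sum $b\in(s_{k-1},s_k]$ contains a summand $z_j$ with $j\ge k$. Hence $2b>s_{k-1}+z_k=s_k$. So each of the $M$ intervals $(s_{k-1},s_k]$ contains at most one of the $M+1$ numbers $b_l$, a contradiction.
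\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
Let $m\le M$ and $f\in\Sigma_m$. By Lemma \ref{Lpre},
$$
\bar E-E(f_0)=\Delta(P)\le2\Delta(f).
$$
The element $f-P$ has at most $S$ terms, so {\bf A} gives (\ref{guide}) with $\delta=V\|f-P\|$. By (\ref{pre2}),
$$
\mu\delta^q\le2\gamma(24/t)^q\,V^q\,2^{q-1}\beta^{-1}\cdot3\Delta(f)=3(48/t)^q\kappa\Delta(f).
$$
Lemma \ref{Lkey} now yields $\Delta(G_m)\le C_m\Delta(f)$. It remains to take the infimum over $f$ and use (\ref{cmp}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Ttrig}]
For $2\le p<\infty$ one has (see \cite{BCL})
$$
\|x+z\|_p^2+\|x-z\|_p^2\le2\|x\|_p^2+2(p-1)\|z\|_p^2 .
$$
So $E$ satisfies {\bf E1} with $q=2$, $\gamma=p-1$. Let $f=\sum_{i\in T}x_ig_i\in\Sigma_m$. Then $x_i-y_i=B\int(f-f_0)\psi_i$ for all $i$. The inequalities of Cauchy and Bessel give (\ref{guide}) with $r=1/2$ and $\delta=B\|f_0-f\|_2$. Here $\nu=0$, and by Lemma \ref{Lkey}
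$$
\|f_0-G_m\|_p^2\le2\|f_0-f\|_p^2+2(p-1)(24B/t)^2\|f_0-f\|_2^2 .
$$
Since $B\ge1$ and $\|\cdot\|_2\le\|\cdot\|_p$, the right side is at most $2p(24B/t)^2\|f_0-f\|_p^2$. This proves the first claim.

For the trigonometric system take $B=\sqrt2$. The numbers $\<E'(x),\psi_i\>$ are Fourier coefficients of an integrable function and tend to zero. Hence a greedy step with $t=1$ exists.
\end{proof}

\begin{Remark}
Inequality (\ref{trig}) has a consequence for the uniform norm. Let $f_0$ be a univariate trigonometric polynomial of degree $n\ge2$, and take $p=2+\ln n$. The de la Vall\'ee Poussin operator $\mathcal V_n$ reproduces $f_0$, maps $\Sigma_m$ into itself, has norm at most $3$ in $L_p$, and takes values in polynomials of degree at most $2n$. By the Nikol'skii inequality,
$$
\|f_0-\mathcal V_nG_m\|_\infty\le Cn^{1/p}\|f_0-G_m\|_p\le C'\sqrt{\ln n}\;\sigma_m(f_0)_\infty
$$
for all $m$, with absolute constants.
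\end{Remark}

\begin{Remark}
The proof of the first inequality in (\ref{main}) uses {\bf E1} only through (\ref{step}). The norm in {\bf E2} and {\bf A} may therefore be any norm on $X$. For $q=2$, in order to have (\ref{step}) it is enough that $2\gamma\ge\Delta(0)$ and
$$
E(x+\la g)\le E(x)+\la\<E'(x),g\>+2\gamma\la^2,\qquad x\in D,\ g\in\D,\ |\la|\le1 .
$$
Indeed, taking $\la=\pm1$ we get $s\le4\gamma$, so the right side of (\ref{step}) is smallest at some $\la\le1$.

For example, let $X$ consist of the functions in $W^1_p(\T^d)$ with mean zero, $2\le p<\infty$, with norm $\|\nabla x\|_p$. Let $\ell\in X^*$ and
$$
E(x)=\int_{\T^d}(1+|\nabla x|^2)^{p/2}-\ell(x).
$$
Let $\D$ consist of the functions $|k|^{-1}\cos(k,\cdot)$ and $|k|^{-1}\sin(k,\cdot)$, with one $k$ from each pair $\pm k\ne0$. The Hessian of $(1+|z|^2)^{p/2}$ has eigenvalues between $p$ and $p(p-1)(1+|z|^2)^{p/2-1}$, and $D$ is bounded. So the above condition holds with $\gamma=\gamma(p,\|\ell\|)$. Also, {\bf E2} and {\bf A} hold in the norm $\|\nabla x\|_2$ with $\beta=p/2$, $V=\sqrt2$, $r=1/2$ and all $M$, $S$. Thus for this nonlinear problem the algorithm finds $m$ Fourier modes with $\Delta(G_m)\le C(p,t,\|\ell\|)\Delta_m$.
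\end{Remark}

We turn to the lower bounds. On tori we use normalized Haar measure. The spectrum of a function $h$ is the support of its sequence $\hat h$ of complex Fourier coefficients.

\begin{Lemma}\label{Lblock}
Let $2<p<\infty$. There are $\vartheta\in(0,1)$ and $C_0$, depending only on $p$, such that for all large $k$ there exist real polynomials $u,v$ and a real continuous function $\phi$ on $\T^k$ with the following properties. The spectra of $u$ and $v$ are $Q_1$ and $Q_3$, where $Q_j$ is the set of vectors in $\{-1,0,1\}^k$ with exactly $j$ nonzero entries. Moreover, with $p':=p/(p-1)$,
$$
\|u\|_p=\|\phi\|_{p'}=\int u\phi=1,\qquad\|u-v\|_p\le\vartheta,
$$
and $|\hat\phi|\le C_0k^{-j/2}$ on $Q_j$ for $j=1,3$.
\end{Lemma}

\begin{proof}
Put $\xi_i:=\sqrt2\cos\theta_i$, $i=1,\dots,k$, and
$$
Z_k:=k^{-1/2}\sum_i\xi_i,\qquad W_k:=6k^{-3/2}\sum_{i<j<l}\xi_i\xi_j\xi_l .
$$
By Newton's identity,
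$$
W_k=Z_k^3-3Z_k\,k^{-1}\sum_i\xi_i^2+2k^{-3/2}\sum_i\xi_i^3 .
$$
The central limit theorem and the law of large numbers show that $(Z_k,W_k)$ converges in distribution to $(Z,Z^3-3Z)$, where $Z$ is a standard Gaussian variable. By Khintchine's inequality each moment of $Z_k$ is bounded uniformly in $k$. Also $|W_k|\le|Z_k|^3+6|Z_k|+6$. Therefore for every $a\in\R$
$$
\|Z_k-aW_k\|_p^p\to\omega(a):=\mathbb E|Z-a(Z^3-3Z)|^p .
$$
Since $\mathbb E|Z|^{p+2}=(p+1)\mathbb E|Z|^p$, we have
$$
\omega'(0)=-p(p-2)\,\mathbb E|Z|^p<0 .
$$
So there are $a>0$ and $\vartheta\in(0,1)$ such that $\|Z_k-aW_k\|_p\le\vartheta\|Z_k\|_p$ for all large $k$. Set
$$
u:=Z_k/\|Z_k\|_p,\qquad v:=aW_k/\|Z_k\|_p,\qquad\phi:=|u|^{p-2}u .
$$

Only the bound on $\hat\phi$ remains to be checked. Since $\|Z_k\|_p\ge1$, we have $\|\phi\|_2\le C_0$ uniformly in $k$. The function $\phi$ is invariant under permutations and sign changes of the variables $\theta_i$, so $\hat\phi$ is constant on each $Q_j$. By Bessel's inequality $|\hat\phi|\le C_0|Q_j|^{-1/2}$ on $Q_j$. Finally, $|Q_1|=2k$, and $|Q_3|=8\binom k3\ge k^3$ for large $k$.
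\end{proof}

\begin{proof}[Proof of Theorem \ref{Tspec}]
Take $\vartheta$ and $C_0$ from Lemma \ref{Lblock}. Put $s:=(1-\vartheta)/4$ and choose $\alpha\in(0,1)$ so small that
$$
\tau:=s^{-\alpha}(\vartheta+2s)<1 .
$$
These numbers do not depend on $k$. Now fix $k$ so large that the lemma applies and $k^\alpha\ge4C_0$. Put $h:=u-v$. Then $\|h\|_p\le\vartheta$ and $\|v\|_p\le2$.

On $(\T^k)^n$ consider the tensor powers $U:=u^{\otimes n}$ and $\Phi:=\phi^{\otimes n}$. They satisfy $\|U\|_p=\|\Phi\|_{p'}=\int U\Phi=1$. For $J\subset\{1,\dots,n\}$ let $F_J$ be the tensor product with the factor $v$ in the positions from $J$ and the factor $h$ elsewhere. Then $U=\sum_JF_J$. Define
$$
F:=\sum_{|J|\ge\alpha n}F_J .
$$
Since $s^{j-\alpha n}\ge1$ for $j<\alpha n$,
\begin{equation}\label{close}
\|U-F\|_p\le\sum_{j<\alpha n}\binom nj2^j\vartheta^{n-j}\le s^{-\alpha n}(\vartheta+2s)^n=\tau^n .
\end{equation}
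A frequency of $F$ consists of $n$ blocks from $Q_1\cup Q_3$, at least $\alpha n$ of which lie in $Q_3$. Hence on the spectrum of $F$
$$
|\hat\Phi|\le C_0^nk^{-n/2-\alpha n}\le(16k)^{-n/2}.
$$

Let $g$ have at most $2(4k)^n$ frequencies, all from the spectrum of $F$. By Cauchy's inequality, $|\int g\Phi|\le\sqrt2\,2^{-n}\|g\|_2$. If $\|F-g\|_p\le1/2$, then $\|g\|_2\le\|g\|_p\le3$, and
$$
1=\int U\Phi\le\|U-F\|_p+\|F-g\|_p+\Big|\int g\Phi\Big|\le\tau^n+\frac12+3\sqrt2\,2^{-n}.
$$
This is false for large $n$. So for large $n$ all such $g$ satisfy
\begin{equation}\label{far}
\|F-g\|_p>1/2 .
\end{equation}

We now pass to one variable. Let $\mathcal P$ be the space of real polynomials on $\T^{kn}$ with spectrum in $\{-1,0,1\}^{kn}$. For an integer $R\ge3$ put
$$
(\pi_Rg)(x):=g(x,Rx,\dots,R^{kn-1}x).
$$
This substitution sends distinct frequencies from $\{-1,0,1\}^{kn}$ to distinct integers. We have $\int\pi_R\Psi\to\int\Psi$ as $R\to\infty$ for every character $\Psi$, and hence for every continuous $\Psi$. Thus $\|\pi_Rg\|_p\to\|g\|_p$ for $g\in\mathcal P$. The convergence is uniform on the unit sphere of $\mathcal P$, because $\dim\mathcal P<\infty$ and $\|\pi_Rg\|_p\le\|g\|_\infty$. Fix $R$ such that
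$$
\tfrac12\|g\|_p\le\|\pi_Rg\|_p\le2\|g\|_p,\qquad g\in\mathcal P .
$$

Set $f_0:=\pi_RF$ and $m:=(2k)^n$. The real polynomial $\pi_RU$ has $m$ frequencies, so it belongs to $\Sigma_m$. By (\ref{close}), $\sigma_m(f_0)_p\le2\tau^n$. Choose $c>0$ with $(2k)^c<\min(2,1/\tau)$. A polynomial $g$ as in (i) has at most $2m^{1+c}\le2(4k)^n$ frequencies, all from the spectrum of $f_0$. By (\ref{far}), $\|f_0-g\|_p>1/4$. Since $m^c\tau^n\to0$, claim (i) holds for all large $n$.

To prove (ii), let $n_0$ be the number of elements of $\D$ occurring in $f_0$. Then $n_0>m$, since otherwise $g=f_0$ would contradict (i). As $\sigma_{n_0}(f_0)_p=0$ and $|\Gamma_{n_0}|\le n_0$, the set $\Gamma_{n_0}$ indexes exactly the elements occurring in $f_0$. Since $\Gamma_m\subset\Gamma_{n_0}$, claim (i) applies to the best approximant of $f_0$ from $\spn\{g_i\}_{i\in\Gamma_m}$. It gives $\la_m>m^c$.
\end{proof}

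\begin{proof}[Proof of Theorem \ref{Tlow}]
Let $X:=\R\oplus\ell_2$, with elements $x=(s,c)$. Denote by $|c|$ the norm of $\ell_2$ and by $\{e_i\}$ its canonical basis. Put $g_i:=(1,e_i)$, so that $\sum c_ig_i=(\sum c_i,c)$. First consider the problem
$$
\|x\|^2:=\tfrac12(s^2+|c|^2),\qquad E_*(x):=\tfrac\gamma4\big((s-1)^2+|c|^2\big).
$$
Here $E_*(x)=\frac\gamma2\|x-(1,0)\|^2$, and {\bf E1}, {\bf E2}, {\bf A} hold. On this problem the method makes finitely many queries and returns some $G=(s,c)\in\Sigma_m$. Since $|c|^2\ge s^2/m$,
\begin{equation}\label{out}
E_*(G)\ge\frac{\gamma}{4(m+1)}\ge\frac\gamma{8m}.
\end{equation}

Choose $T\subset\N$, $|T|=m$, disjoint from all the queried sets and from the support of $G$. Put $w:=m^{-1/2}\sum_{i\in T}e_i$ and decompose each $c\in\ell_2$ as $c=\xi w+c'$ with $c'\perp w$. Give $X$ the new norm
$$
\|x\|^2:=\tfrac12\big(s^2+|c'|^2+\eta\xi^2\big),\qquad\eta:=4V^{-2}m^{1-2r}\le1 .
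$$
We still have $\|g_i\|\le1$. Assumption {\bf A} holds too. Indeed, for any finite $A$ we have $|A\cap T|\le|A|^rm^{1-r}$, and so
$$
\sum_{i\in A}|c_i|\le|A|^{1/2}|c'|+|A|^rm^{1/2-r}|\xi|\le\frac V2|A|^r\big(|c'|+\sqrt\eta\,|\xi|\big)\le V|A|^r\|x\| .
$$

For $0\le\zeta\le\eta$ define
\begin{align*}
E_\zeta(x)&:=E_*(x)-\frac\gamma4\cdot\frac{1-\zeta}{m-1}\sum_{i,j\in T,\ i\ne j}c_ic_j\\
&=\frac\gamma4\Big((s-1)^2+|c'|^2+\frac{1-\zeta}{m-1}\sum_{i\in T}(c_i')^2+\zeta\xi^2\Big).
\end{align*}
The second expression shows that $E_\zeta$ is convex, has minimum $0$, and satisfies {\bf E1}. The first shows that $E_\zeta=E_*$ at all points with at most one nonzero coordinate in $T$. Hence on the new problem the method receives the same answers and returns the same $G$. By (\ref{out}), $\Delta(G)\ge\gamma/(8m)$. On the other hand, the element
$$
f:=\frac1m\sum_{i\in T}g_i=(1,m^{-1/2}w)
$$
gives $\Delta_m\le E_\zeta(f)=\gamma\zeta/(4m)$.

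Take $\zeta:=2\eta\beta/\gamma=8/(\kappa m^{2r-1})$. Then $E_\zeta(x)\ge\beta\|x-(1,0)\|^2$ for all $x$, so {\bf E2} holds with $f_0=(1,0)$. We get $\Delta(G)\ge\Delta_m/(2\zeta)$, which is the first claim.

Now let $S+1\le\kappa m^{2r}/16$. Take $\zeta:=0$ and $f_0:=f$, so that $\Delta_m=0$. We have to check {\bf E2}. For $x\in\Sigma_S$ the equality $s=\sqrt m\,\xi+\sum_{i\notin T}c_i'$ and Cauchy's inequality give
$$
m(\xi-m^{-1/2})^2\le(S+1)\big((s-1)^2+|c'|^2\big).
$$
Consequently,
$$
\|x-f_0\|^2\le\frac2\gamma\Big(1+\frac{\eta(S+1)}m\Big)E_0(x)\le\beta^{-1}E_0(x),
$$
because each of the two summands in the parentheses is at most $\gamma/(4\beta)$.
\end{proof}

\end{document}
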